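\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\gm}{\gamma}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ds}{d^{\star}}
\newcommand{\len}{\mathsf{L}}
\newcommand{\price}{\mathsf{R}}

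\title{The Limits of Policy Zooming: The Effective Dimension of
Average-Reward Reinforcement Learning under the Weighted Policy Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy zooming (Kar and Singh, 2024) competes with a policy class $\Phi$ in an
ergodic Lipschitz MDP. Its regret is $\tO(T^{1-1/\deff})$ with $\deff=d+2$,
where $d$ is the zooming dimension of $\Phi$. We ask how far $\deff$ can be
lowered under the weighted policy metric proposed in that work. Let $d_\cA$ be
the action dimension, with $d_\cA=0$ for finitely many actions, and let
$\ds=2+\operatorname{median}\{d-1,\,d_\cA,\,d\}$. We prove that every algorithm
has worst-case regret $\Omega(T^{1-1/\ds})$ and simple regret
$\Omega(T^{-1/\ds})$. Thus at most one dimension can be saved, even with two
actions, a scalar state and an optimal policy inside $\Phi$. A new algorithm
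matches the simple regret bound, up to logarithms, for all $d$ and $d_\cA$. It
also matches the regret bound for finite action sets, where the minimax rate is
$T^{\max\{1/2,\,d/(d+1)\}}$. For continuous actions its regret has $\deff<d+2$
whenever $d>d_\cA$, and $\deff=d+1+\cO(1/d)$ for large $d$. Hence the exponent
of policy zooming is optimal if and only if $d\le d_\cA$.
\end{abstract}

\section{Introduction}
Reinforcement learning (RL) in a large Markov decision process (MDP) is often
posed as a search for the best member of a known policy class $\Phi$.
\citet{kar2024} showed that, for ergodic Lipschitz MDPs with the average reward
criterion, this search can be run as a Lipschitz bandit whose arms are policies.
Their model-free algorithm \textit{PZRL-MF} has regret $\tO(T^{1-1/\deff})$ with
\emph{effective dimension} $\deff=d+2$. Here $d$ is the zooming dimension:
roughly, $\gm^{-d}$ balls of radius $\gm$ cover the $\gm$-optimal policies. The
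state space need not be compact.

The value of $d$ depends on the metric placed on $\Phi$. Besides the supremum
distance, Kar and Singh allow the weighted distance
$\rho(\phi,\psi)=\int|\phi(s)-\psi(s)|\,\nu(ds)$, where $\nu$ dominates the
stationary distributions. This choice makes their theory useful for threshold
rules and for finite action sets, where any two distinct policies are far apart
in the supremum distance.

Is $d+2$ the right exponent for the weighted metric? It is right for Lipschitz
bandits, but embedding a $d$-dimensional bandit in an MDP uses $d$-dimensional
actions. A typical control problem has many policy parameters and few action
coordinates, and there the bandit lower bound stops at $d_\cA+2$. We show that
the problem is governed by
\begin{equation}\label{eq:dstar}
\ds:=2+\operatorname{median}\{d-1,\,d_\cA,\,d\}=
\begin{cases}
d+2, & d\le d_\cA,\\
d_\cA+2, & d_\cA\le d\le d_\cA+1,\\
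d+1, & d\ge d_\cA+1.
\end{cases}
\end{equation}
For simple regret, the first policy dimension beyond the action dimension is
free, and every further dimension is paid for in full.

\textbf{Why exactly one dimension.} With finitely many actions, two policies at
distance $\eps$ disagree in a fraction $\cO(\eps)$ of the time steps. Their
difference in value should then be measurable to accuracy $\eps$ in about
$1/\eps$ steps, instead of $1/\eps^2$. This suggests a total of $\eps^{-d-1}$
steps. Conversely, consider a combination lock that restarts with probability
$1-2^{-1/d}$ after each digit. Late digits are rarely reached and carry little
weight, so its combinations form a space of dimension $d$. If the end is reached
with probability $\eps$, there are $\eps^{-d}$ combinations, and testing one
takes $1/\eps$ steps.

\subsection{Challenges}
An ordinary lock violates the domination hypothesis, so progress through it has
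to be hidden. The upper bounds face two other obstacles. With continuous
actions, nearby policies may differ slightly everywhere, greatly on a rare set,
or anything in between, and a slight change of action may steer the chain into
the rare set. Also, there are no resets, and alternating between two policies
can add regret at each switch. Differences must therefore be estimated from long
runs that start from different, unknown distributions.

\subsection{Contributions}
\quad 1.~We prove the lower bound $\deff\ge\ds$ for regret and for simple regret
(Theorem~\ref{thm:lower}). It applies even to agents that know the reward
function and may play outside $\Phi$.

2.~We show that $\ds$ is exact for simple regret, for all $d$ and $d_\cA$
(Theorem~\ref{thm:simple}). In other words, finding an $\eps$-optimal policy
takes $\tilde\Theta(\eps^{-\ds})$ steps of a single trajectory in the worst case.

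3.~We show that $\ds$ is exact for regret with finitely many actions
(Theorem~\ref{thm:regret}). For Lipschitz classes with $d_W$ parameters, the
exponent $d_W+2$ of Kar and Singh becomes exactly $d_W+1$
(Corollary~\ref{cor:param}).

4.~For continuous actions, we improve the regret exponent of \textit{PZRL-MF}
whenever $d>d_\cA$, and come within $\cO(1/d)$ of $\ds$ for large $d$. We do not
determine the exact regret exponent when $d>d_\cA\ge1$.

\subsection{Past Works}
\textit{\underline{Zooming and its lower bounds}}: The exponent $d+2$ is optimal
for Lipschitz bandits \citep{kleinberg2004,kleinberg2019}. Zooming over
state-action pairs is studied by \citet{sinclair2023} and \citet{kar2025}. For
average-cost policy search, \citet{zhang2025} obtain a lower bound of order
$T^{(d+1)/(d+2)}$ from a bandit with $d$-dimensional actions. The part
$2+\min\{d,d_\cA\}$ of our lower bound is this standard argument. The part $d+1$
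is, to our knowledge, new. It has no analogue in contextual bandits, where the
action dimension caps the exponent for parametric classes
\citep{krishnamurthy2020}.

\textit{\underline{Combination locks}}: Hiding a lock behind a random decoder is
an idea from episodic agnostic RL \citep{sekhari2021}. The closest construction
is that of \citet{krishnamurthy2025}, who prove a lower bound exponential in the
horizon with coverability coefficient $2$. We add restarts, at a rate that gives
constant mixing time and dimension $d$ at once.

\textit{\underline{Sharing samples between policies}}: \citet{narang2024}
estimate differences from a reference policy in tabular episodic MDPs. Our
estimators also draw on multilevel Monte Carlo \citep{giles2008} and on
expansions around a base policy \citep{kakade2002,tang2020}.
Appendix~\ref{app:group} uses optimal design \citep{kiefer1960,dudik2011} and
the weights of \citet{veach1995}. We know of no earlier improvement on $d+2$
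under the assumptions below.

\section{Problem Setup}
\textbf{Notation.} For a signed measure, $\|\cdot\|$ is the total variation
norm, so two probability measures are at distance at most $2$. For a function it
is the supremum norm. $\cN_\gm(X)$ is the least number of sets of diameter at
most $\gm$ that cover $X$. The symbol $\cO$ hides dependence on $d$, $d_\cA$ and
the constants below, and $\tO$ also hides powers of $\log T$. The horizon $T$ is
assumed large.

An MDP consists of a metric state space $(\cS,\rho_\cS)$, an action space $\cA$,
a kernel $p$ and a reward $r:\cS\times\cA\to[0,1]$. Either $\cA=[0,1]^{d_\cA}$
with the maximum norm and $d_\cA\ge1$, or $\cA$ is a finite set of at least two
actions with the discrete metric and $d_\cA=0$. We write $|a-a'|$ for the
distance and abbreviate $k:=d_\cA$. The class $\Phi$ consists of measurable maps
$\cS\to\cA$. We use the assumptions under which \textit{PZRL-MF} is analyzed
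with the weighted metric.

\begin{assum}[Lipschitz continuity]\label{as:lip}
The maps $r$ and $(s,a)\mapsto p(s,a,\cdot)$ are $L_r$- and $L_p$-Lipschitz with
respect to $\rho_\cS(s,s')+|a-a'|$.
\end{assum}
\begin{assum}[Ergodicity]\label{as:erg}
There are $C<\infty$ and $\alpha\in(0,1)$ such that the kernel $P_\phi$ of each
$\phi\in\Phi$ has a stationary law $\mu_\phi$ with
$\|P_\phi^t(s,\cdot)-\mu_\phi\|\le C\alpha^t$ for all $s$ and $t\ge0$.
\end{assum}
\begin{assum}[Domination]\label{as:dom}
There are a probability measure $\nu$ and a constant $\kappa$ with
$\mu_\phi\le\kappa\nu$ for all $\phi\in\Phi$.
\end{assum}

Let $J(\phi)=\int r(s,\phi(s))\,\mu_\phi(ds)$ and
$\rho(\phi,\psi)=\int|\phi-\psi|\,d\nu$. As Kar and Singh show, there are
constants $L_\mu$ and $L_J$ with
\begin{equation}\label{eq:sens}
\|\mu_\phi-\mu_\psi\|\le L_\mu\,\rho(\phi,\psi),\qquad
|J(\phi)-J(\psi)|\le L_J\,\rho(\phi,\psi).
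\end{equation}
Indeed, $\mu_\phi-\mu_\psi=\sum_{t\ge0}\mu_\phi(P_\phi-P_\psi)P_\psi^t$, and the
$t$-th term has norm at most $C\alpha^t\kappa L_p\rho(\phi,\psi)$. As in their
work, we assume that $J^\star=\max_\Phi J$ is attained, and put
$\Delta(\phi)=J^\star-J(\phi)$. The \emph{regret} is
$\cR(T)=TJ^\star-\sum_{t<T}r(s_t,a_t)$. The \emph{simple regret} is
$\Delta(\hat\phi)$, where $\hat\phi\in\Phi$ is the policy recommended at time $T$.

\textbf{Zooming dimension.} Let $\Phi_{\le\gm}=\{\phi:\Delta(\phi)\le\gm\}$, and
fix constants $c_z\ge\max\{1,2L_J\}$ and $c_0$. The zooming dimension is at most
$d>0$ if
\begin{equation}\label{eq:zoom}
\cN_{\gm/c_z}(\Phi_{\le2\gm})\le c_0\,\gm^{-d}\qquad\text{for all }\gm\in(0,1].
\end{equation}
Kar and Singh use a particular such $c_z$ and bound the covering numbers of
$\Phi_{\le\gm}$ and $\Phi_{\le2\gm}\setminus\Phi_{\le\gm}$ separately. This
changes only $c_0$. The agent knows $\Phi$, $\nu$, $d$, $T$ and the constants.

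\section{Algorithm}\label{sec:algo}
The algorithm that complements our lower bound is called \emph{layered policy
elimination} (\textit{LPE}). It works in phases and calls an evaluation routine
once per phase.

After each step the agent tosses a coin whose bias is the reward just received,
and attaches the outcome to the next state. The enlarged chain has a kernel that
is Lipschitz in the action, and it satisfies Assumptions~\ref{as:erg}
and~\ref{as:dom}. The constants become $L_p+2L_r$, $\max\{2,C/\alpha\}$ and
$2\kappa$, with a fair bit attached to $\nu$. We keep the old names for them.

\subsection{Phases}
Start with $U=\Phi$ and $g=1$. Given a target value $\deff\ge2$, repeat the
following while $g>T^{-1/\deff}$.
\begin{enumerate}
\item Choose a maximal $\Psi\subseteq U$ whose pairwise distances exceed
$g/(2c_z)$. Let $n$ be the least integer with $\eps:=2^{-n}\le g/(\log T)^{c_1}$,
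where $c_1$ is a large constant.
\item Run the evaluation routine to get $\hat J(\phi)$ for $\phi\in\Psi$. Give
every other policy in $U$ the estimate of a nearest member of $\Psi$.
\item Delete from $U$ each $\phi$ with $\hat J(\phi)<\max_U\hat J-5g/16$. Replace
$g$ by $7g/8$.
\end{enumerate}
Afterwards play one fixed member of $U$. At time $T$, recommend any member of
the current $U$. The routines rely on
\begin{equation}\label{eq:net}
|\Psi|\le c_0(2/g)^d,\qquad \cN_\gm(\Psi)\le c_0\gm^{-d}\quad(0<\gm\le1).
\end{equation}
This can fail only after an inaccurate phase. If it fails, the agent leaves the loop.

\textbf{Blocks.} Let $t_0$ and $H$ be the least positive integers with
$C\alpha^{t_0}\le1/12$ and $C\alpha^H\le T^{-3}$, and let $W=2t_0n$. A
\emph{plain block} of $\psi\in\Psi$ plays $\psi$ for $H+W$ steps and records the
last $W+1$ states, renamed $s_0,\dots,s_W$. We write $y$ for the bit attached to
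$s_W$, and $\bE_\psi,\bP_\psi$ for the law of such a path when
$s_0\sim\mu_\psi$. Thus $J(\psi)=\bE_\psi y$. A \emph{probe block} of $\psi$ is
the same, except that at one recorded time $t<W$ it plays another action $a_t$.
Its \emph{displacement} is $|a_t-\psi(s_t)|$. Each routine fixes its list of
blocks in advance and plays all blocks of the same $\psi$ consecutively.

The \emph{direct routine} averages $y$ over $\eps^{-2}$ plain blocks of each
policy. The main routine is described next. A third one, needed only for
Theorem~\ref{thm:regret}(ii), is in Appendix~\ref{app:group}.

\subsection{The Layered Routine}
\textbf{Envelopes.} For $0\le l\le n$, use \eqref{eq:net} to choose
$\Psi_l\subseteq\Psi$ and $\pi_l:\Psi\to\Psi_l$ with $|\Psi_l|\le c_02^{ld}$ and
$\rho(\phi,\pi_l\phi)\le2^{-l}$. Let $M_\phi(s)$ be the least element of
$\{1,2,4,\dots,2^n\}$ such that
\begin{equation}\label{eq:env}
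|\phi(s)-\pi_l\phi(s)|\le2^{-l}M_\phi(s)\qquad\text{for all }0\le l\le n.
\end{equation}
Since $M_\phi\le2+2\sum_l2^l|\phi-\pi_l\phi|$, we have
$\int M_\phi\,d\nu\le\Lambda_0:=2(n+2)$.

\textbf{Layers.} Let $i_0$ be the least integer with
$2^{i_0}\ge12\max\{W\kappa\Lambda_0,L_\mu\}$. The routine has a parameter $I$
with $i_0\le I\le n-1$. For $\phi\in\Psi$ and $i_0\le i\le I$, put
\[
G_i=\{M_\phi(s_t)\le2^i\text{ for all }t<W\},\qquad J_i=\bE_\phi[y\mid G_i],
\]
and let $G_{i_0-1}=\emptyset$ and $J_{i_0-1}=0$. The \emph{base level} of layer
$i$ is $b=i+1$ if $k=0$, and $b=\lceil(n+i)/2\rceil$ if $k\ge1$. In both cases
$i<b\le n$.

\textbf{Rounding ($k\ge1$).} Suppose that a half-open dyadic cube of $\bR^k$
contains $\psi(s)$ for some $\psi\in\Psi$. Its \emph{representative at $s$} is
the action of the first such $\psi$ in a fixed order. Given $b$, let
$\sigma^\phi_b=\pi_b\phi$. For $b<j\le n$, let $\sigma^\phi_j(s)$ be the
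representative of the cube of side $2^{-j}M_\phi(s)$ that contains $\phi(s)$.
Then
\begin{equation}\label{eq:round}
|\sigma_j^\phi-\phi|\le2^{-j}M_\phi\qquad(b\le j\le n).
\end{equation}

\textbf{Data.} For each layer $i$ the routine plays the following.
\begin{itemize}
\item[(a)] $2^{2n-i}$ plain blocks of every $\psi\in\Psi_b$.
\item[(b)] If $k\ge1$: for every $j\in[b,n)$, with $l:=2b-j\in(i,b]$, and every
$t<W$, $v\in\{1,2,4,\dots,2^i\}$ and $\psi\in\Psi_l$, a batch of
$2^{(j-l)k+2n-i}$ probe blocks of $\psi$, in which $a_t$ is uniform on
$\cL(s_t)$.
\end{itemize}
Here $\cL(s)$ consists of $\psi(s)$ and the representatives of those cubes of
side $2^{-j}v$ or $2^{-j-1}v$ that meet the closed ball of radius $2^{-l}v$
around $\psi(s)$. It has $\cO(2^{(j-l)k})$ elements. Finally, the routine plays
\begin{itemize}
\item[(c)] $2^{2n-I}$ plain blocks of every $\phi\in\Psi$.
\end{itemize}

\textbf{Estimates.} Fix $\phi$ and $i$. For a path function $f$, let $\hat V[f]$
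be the average of $f$ over the blocks (a) of $\pi_b\phi$, plus the sum over
$(j,t,v)$ of the averages of
\begin{equation}\label{eq:X}
X=|\cL(s_t)|\;\one\{M_\phi(s_t)=v\}\,
\big(\one\{a_t=\sigma^\phi_{j+1}(s_t)\}-\one\{a_t=\sigma^\phi_j(s_t)\}\big)\,f
\end{equation}
over the corresponding batch (b) of $\pi_l\phi$. Put
\[
\hat A=\hat V[y\one_{G_i\setminus G_{i-1}}],\qquad
\hat B=\hat V[\one_{G_i\setminus G_{i-1}}],\qquad
\hat Z=\hat V[\one_{G_i}]\ \text{clipped to }[\tfrac12,1].
\]
Starting from $\hat J_{i_0-1}=0$, let $\hat J_i$ be
$\hat J_{i-1}+(\hat A-\hat J_{i-1}\hat B)/\hat Z$, clipped to $[0,1]$. The output
$\hat J(\phi)$ is $\hat J_I$ plus the average of $(y-\hat J_I)\one_{G_I^c}$ over
the blocks (c) of $\phi$.

\begin{remark}
With finitely many actions, \textit{LPE} plays only members of $\Phi$, in long
runs. With continuous actions, each probe action is still one that some member
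of $\Phi$ prescribes at the current state. We make no claim of computational
efficiency.
\end{remark}

\section{Regret Analysis}
Recall $\ds$ from \eqref{eq:dstar}.

\begin{thm}[Lower bound]\label{thm:lower}
Fix $d>0$ and the action space. There is $c>0$ such that the following holds for
all large $T$. On $\cS=\bR$ there are $\Phi$, $\nu$, $r$, an initial law and a
finite family of kernels such that:
\begin{enumerate}
\item[(i)] every kernel satisfies Assumptions~\ref{as:lip}--\ref{as:dom} with
$L_r=1$, $L_p=C=\kappa=2$ and $\alpha=2^{-1/d}$, and has an optimal policy that
lies in $\Phi$;
\item[(ii)] $\cN_\gm(\Phi)\le4^{k+1}\gm^{-d}$ for $\gm\in(0,1]$, so
\eqref{eq:zoom} holds with $c_0=4^{k+1}c_z^d$;
\item[(iii)] for a uniformly random kernel from the family, every algorithm has
\[
\bE\,\cR(T)\ge c\,T^{1-1/\ds}\qquad\text{and}\qquad
\bE\,\Delta(\hat\phi)\ge c\,T^{-1/\ds}.
\]
\end{enumerate}
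\end{thm}

The next two theorems hold under Assumptions~\ref{as:lip}--\ref{as:dom} and
\eqref{eq:zoom}, for any values of the constants and with a suitable choice of
routine.

\begin{thm}[Simple regret]\label{thm:simple}
For all $d>0$ and $d_\cA\ge0$, \textit{LPE} achieves
$\bE\,\Delta(\hat\phi)=\tO(T^{-1/\ds})$.
\end{thm}

\begin{thm}[Regret]\label{thm:regret}
\textit{LPE} achieves $\bE\,\cR(T)=\tO(T^{1-1/\deff})$ with
\begin{enumerate}
\item[(i)] $\deff=\ds$, if $\cA$ is finite or $d\le d_\cA$;
\item[(ii)] $\deff=d+2-\theta_1$, where $\theta_1=\frac{d-d_\cA}{4d+2-d_\cA}$,
if $d>d_\cA\ge1$;
\item[(iii)] $\deff=d+1+\theta_2$, where
$\theta_2=\max\big\{\frac1{d-d_\cA},\frac2{d+1}\big\}$, if $d-1>d_\cA\ge1$.
\end{enumerate}
\end{thm}

The case $d\le d_\cA$ only recovers the rate of \textit{PZRL-MF}. Complete
proofs are in Appendices~\ref{app:lower}--\ref{app:regret}.

\begin{proof}[Proof sketch]
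We have $\ds=\max\{d+1,\,2+\min\{d,k\}\}$. The restarting lock gives the first
term of the lower bound, and a bandit gives the second.

\textbf{Splitting into layers.} The event $G_i\setminus G_{i-1}$ has probability
$\tO(2^{-i})$, so layer $i$ needs only $2^{-i}\eps^{-2}$ samples per estimated
quantity. The conditional mean $J_i$ hardly depends on the initial law. Each
layer can therefore use the runs of its own coarse policy.

\textbf{Estimating one layer.} For finite actions, $\phi$ and $\pi_{i+1}\phi$
agree on $G_i$, so about $2^{id}$ policies suffice. For continuous actions we
refine one action at a time. Refining at scale $2^{-j}$ while the other steps
follow $\pi_l\phi$ has bias $\tO(2^{i-j-l})$, which fixes $l$. The logarithm of
the cost is linear in $(i,l)$ on a triangle. Its corners give
$\eps^{-(k+2)}$, $\eps^{-(d/2+2)}$ and $\eps^{-(d+1)}$, and the middle one never
exceeds both of the others.
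\end{proof}

\begin{remark}[Scope of the lower bound]
Theorem~\ref{thm:lower} concerns exponents that hold for all values of the
constants, as the exponent of \textit{PZRL-MF} does. The mixing time of the lock
is $\cO(d+1)$, uniformly in $T$. The support of $\nu$ grows with $T$, so the lock
uses the fact that $\cS$ may be non-compact. It says nothing about a fixed
bounded state space, which the model-based algorithm of Kar and Singh assumes.
\end{remark}

Theorems~\ref{thm:lower} and~\ref{thm:regret} immediately give the following.

\begin{cor}[Optimality of policy zooming]
Under the weighted metric, the regret exponent $\deff=d+2$ is optimal if and
only if $d\le d_\cA$. It can never be lowered below $d+1$.
\end{cor}

\begin{cor}[Finite parameterization]\label{cor:param}
Let $\cA$ be finite, and let $\Phi$ be a Lipschitz image of a bounded subset of
$\bR^{d_W}$. Then regret $\tO(T^{d_W/(d_W+1)})$ is attainable under
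Assumptions~\ref{as:lip}--\ref{as:dom}. No smaller exponent holds for all such
problems, even if the parameterization is bi-Lipschitz.
\end{cor}

For example, consider two actions and two parameters, as in the scheduling
problem of Kar and Singh. Whenever these hypotheses hold, the rate improves from
$T^{3/4}$ to $T^{2/3}$.

\section{Conclusion}
Under the weighted metric, treating policies as bandit arms loses at most one
dimension, and it loses something exactly when $d>d_\cA$. The exponent $\ds$ is
the complete answer for simple regret, and for regret with finitely many
actions. It remains open whether regret with $\deff=\ds$ is attainable when
$d>d_\cA\ge1$. In our algorithm the obstacle is the regret of the probes.

\begin{thebibliography}{99}\small
\bibitem[Dud\'ik et~al.(2011)]{dudik2011} M.~Dud\'ik, D.~Hsu, S.~Kale,
N.~Karampatziakis, J.~Langford, L.~Reyzin and T.~Zhang. Efficient optimal
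learning for contextual bandits. \emph{UAI}, 2011.
\bibitem[Giles(2008)]{giles2008} M.~Giles. Multilevel Monte Carlo path
simulation. \emph{Operations Research}, 56, 2008.
\bibitem[Kakade and Langford(2002)]{kakade2002} S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Kar and Singh(2024)]{kar2024} A.~Kar and R.~Singh. Policy zooming:
Adaptive discretization-based infinite-horizon average-reward reinforcement
learning. arXiv:2405.18793, 2024.
\bibitem[Kar and Singh(2025)]{kar2025} A.~Kar and R.~Singh. Provably adaptive
average reward reinforcement learning for metric spaces. \emph{UAI}, 2025.
\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960} J.~Kiefer and J.~Wolfowitz. The
equivalence of two extremum problems. \emph{Canadian J. Math.}, 12, 1960.
\bibitem[Kleinberg(2004)]{kleinberg2004} R.~Kleinberg. Nearly tight bounds for
the continuum-armed bandit problem. \emph{NIPS}, 2004.
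\bibitem[Kleinberg et~al.(2019)]{kleinberg2019} R.~Kleinberg, A.~Slivkins and
E.~Upfal. Bandits and experts in metric spaces. \emph{J. ACM}, 66, 2019.
\bibitem[Krishnamurthy et~al.(2020)]{krishnamurthy2020} A.~Krishnamurthy,
J.~Langford, A.~Slivkins and C.~Zhang. Contextual bandits with continuous
actions: Smoothing, zooming, and adapting. \emph{JMLR}, 21, 2020.
\bibitem[Krishnamurthy et~al.(2025)]{krishnamurthy2025} A.~Krishnamurthy, G.~Li
and A.~Sekhari. The role of environment access in agnostic reinforcement
learning. arXiv:2504.05405, 2025.
\bibitem[Narang et~al.(2024)]{narang2024} A.~Narang, A.~Wagenmaker, L.~Ratliff
and K.~Jamieson. Sample complexity reduction via policy difference estimation in
tabular reinforcement learning. arXiv:2406.06856, 2024.
\bibitem[Sekhari et~al.(2021)]{sekhari2021} A.~Sekhari, C.~Dann, M.~Mohri,
Y.~Mansour and K.~Sridharan. Agnostic reinforcement learning with low-rank MDPs
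and rich observations. \emph{NeurIPS}, 2021.
\bibitem[Sinclair et~al.(2023)]{sinclair2023} S.~Sinclair, S.~Banerjee and
C.~L.~Yu. Adaptive discretization in online reinforcement learning.
\emph{Operations Research}, 71, 2023.
\bibitem[Tang et~al.(2020)]{tang2020} Y.~Tang, M.~Valko and R.~Munos. Taylor
expansion policy optimization. \emph{ICML}, 2020.
\bibitem[Veach and Guibas(1995)]{veach1995} E.~Veach and L.~Guibas. Optimally
combining sampling techniques for Monte Carlo rendering. \emph{SIGGRAPH}, 1995.
\bibitem[Zhang et~al.(2025)]{zhang2025} Z.~Zhang, S.~Agrawal, I.~Lobel,
S.~Sinclair and C.~L.~Yu. Reinforcement learning in MDPs with
information-ordered policies. arXiv:2508.03904, 2025.
\end{thebibliography}

\appendix

\section{Proof of the Lower Bound}\label{app:lower}
We build one family with exponent $d+1$ and one with exponent $2+\min\{d,k\}$.
The harder of the two proves Theorem~\ref{thm:lower}.

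Both families have finitely many states, which we place on consecutive integers.
To pass to $\cS=\bR$, interpolate $p$ and $r$ linearly in $s$, keep them constant
beyond the extreme states, and let policies act as at the nearest state. This
preserves the Lipschitz constants, the stationary laws and the minorization used
below. Fix actions $a^0,a^1$ with $|a^0-a^1|=1$.

\subsection{The Restarting Lock}
Put $\beta=2^{-1/d}$ and $\eta=(1-\beta)/16$. In this subsection, $n$ is the
least integer with $T(\beta/2)^n\le\eta$, and $N=\lceil T^2/\eta\rceil$. For
large $T$ we have $2^{-n}\le\eta$. Since $\beta/2=\beta^{d+1}$, minimality of $n$
gives
\begin{equation}\label{eq:betan}
\beta^n\ge\beta\,(\eta/T)^{1/(d+1)}.
\end{equation}

\textbf{Construction.} A kernel is indexed by a word
$w=(w_0,\dots,w_{n-1})\in\{0,1\}^n$ and by bijections
$\chi_j:\{0,1\}\times[N]\to[2N]$ for $0<j<n$. Two more bijections
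$\chi_0,\chi_n$ are fixed and known. The states are the pairs $(j,x)$ with
\emph{level} $0\le j\le n$ and $x\in[2N]$. If $x=\chi_j(e,u)$, we denote the
state by $\langle j,e,u\rangle$. The bit $e$ records whether all digits entered
since the last restart were correct.

From $\langle j,e,u\rangle$ under action $a$, draw $u'$ uniformly from $[N]$ and
a digit $\xi\sim\mathrm{Bernoulli}(|a-a^0|)$. If $j<n$, move with probability
$\beta$ to $\langle j+1,\,e\one\{\xi=w_j\},\,u'\rangle$. In all other cases move
to $\langle0,1,u'\rangle$. The initial state is $\langle0,1,u\rangle$ with $u$
uniform. The reward is $\one\{j=n,\,e=1\}$, which is the same function of the
state for all kernels.

For $v\in\{0,1\}^n$, the policy $\phi_v$ plays $a^{v_j}$ at level $j<n$ and $a^0$
at level $n$. Let $\Phi$ consist of these policies. Let
$\nu_j=\beta^j/\sum_{i=0}^n\beta^i$, and let $\nu$ give mass $\nu_j/(2N)$ to each
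state of level $j$.

\textbf{Assumptions.} Distinct states are at distance at least $1$, and
$a\mapsto|a-a^0|$ is $1$-Lipschitz. This gives $L_r=1$ and $L_p=2$. Every
transition law dominates $1-\beta$ times the initial law. By Doeblin's coupling,
Assumption~\ref{as:erg} holds with $C=2$ and $\alpha=\beta$.

The levels form an uncontrolled chain with stationary law $(\nu_j)$, and $u$ is
uniform given the level. Hence each state of level $j$ has stationary mass at
most $\nu_j/N$, and $\kappa=2$. We have $J(\phi_w)=\nu_n\ge(1-\beta)\beta^n$,
which no policy can exceed, and $J(\phi_v)=0$ for $v\ne w$.

If $v$ and $v'$ first differ at index $j$, then
\begin{equation}\label{eq:ultra}
(1-\beta)\beta^j\le\nu_j\le\rho(\phi_v,\phi_{v'})\le\sum_{i\ge j}\nu_i\le\beta^j.
\end{equation}
Grouping the words by their first $\min\{n,\lceil d\log_2(1/\gm)\rceil\}$ digits
gives $\cN_\gm(\Phi)\le2\gm^{-d}$.

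\textbf{What the agent can learn.} Draw $w$ and the hidden bijections uniformly
and independently. Draw in advance the levels and the indices $u_0,\dots,u_T$ for
times $0,\dots,T$. The event $F$ that these indices are distinct is independent
of the levels and of $w$, and $\bP(F^c)\le T^2/N\le\eta$. On $F$, each visit to a
level $0<j<n$ evaluates $\chi_j$ at a new argument. The label $x$ is then uniform
among the labels not yet seen at that level, whatever the value of $e$.

Define a \emph{reference run} of the algorithm with the same levels and indices.
In it, labels at the levels $0<j<n$ are sampled uniformly without replacement,
and every visit to level $n$ shows $e=0$. This run is independent of $w$. Each
visit to level $n$ defines a \emph{guess}, namely the word formed by the
preceding $n$ digits $\xi$. By the previous paragraph, we can couple the two runs
so that on $F$ they agree until a guess equals $w$.

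Let $Q$ be the number of visits to level $n$ up to time $T$, and let $E$ be the
event that the two runs differ. Then
\[
\bP(E\mid\text{levels})\le\eta+Q\,2^{-n}.
\]
Reaching level $n$ requires $n$ consecutive advances, and the chain restarts
after each visit. Hence $\bE Q\le T\beta^n$ and
$\bE Q^2\le(1+2T\beta^n)\,\bE Q$. The reference run earns nothing, so the total
reward of the true run is at most $Q\one_E$. Its mean is at most
\[
T\beta^n\big(\eta+2^{-n}+2T(\beta/2)^n\big)\le4\eta\,T\beta^n\le T\nu_n/4 .
\]
Also, the reference run recommends $\phi_w$ with probability $2^{-n}$, so
$\bP(\hat\phi=\phi_w)\le2^{-n}+\bP(E)\le3\eta\le1/4$. Therefore
$\bE\cR(T)\ge\frac34T\nu_n$ and $\bE\Delta(\hat\phi)\ge\frac34\nu_n$. With
\eqref{eq:betan}, this gives the exponent $d+1$. \qed

\subsection{The Bandit Family}
This part is the classical argument of \citet{kleinberg2004}, arranged to satisfy
(ii). Let $d'=\min\{d,k\}$ and $\delta=(32\cdot4^kT)^{-1/(d'+2)}$, so that
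$\delta\le1/4$ for large $T$. If $k=0$, let $Y=\{a^0,a^1\}$. Otherwise let
$Y\subset\cA$ be a cubic grid of mesh $2\delta$ with
$1+\lceil\delta^{-d'/k}/4\rceil$ points per side. Its side length is at most
$\min\{1,3\delta^{1-d'/k}\}$. For $\gm\ge\delta$, covering the whole cube gives
$\cN_\gm(Y)\le4^k\gm^{-d'}$. For $\gm<\delta$, counting points gives the same
bound. In all cases $|Y|\ge2$ and $|Y|\ge4^{-k}\delta^{-d'}=32\delta^2T$.

Let $\Phi$ consist of the constant policies with values in $Y$. The states are
$0$ and $1$, the initial state is $0$, $r(s,a)=s$, and $\nu$ is uniform. Under
the kernel indexed by $w\in Y$, the next state is $1$ with probability
$\frac12+(\delta-|a-w|)_+$. Parts (i) and (ii) of the theorem are clear.

Let $\bP_0$ be the law of the run when this probability is always $\frac12$. The
open balls of radius $\delta$ around the points of $Y$ are disjoint. A step
contributes at most $4\delta^2$ to $\mathrm{KL}(\bP_0\|\bP_w)$ if its action lies
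in the ball around $w$, and nothing otherwise. So the average of this divergence
over $w$ is at most $4\delta^2T/|Y|\le1/8$. By the inequalities of Pinsker and
Jensen, any given $a_t$, and also the recommendation, lies in the ball around $w$
with average probability at most $1/|Y|+1/4\le3/4$. Thus
$\bE\cR(T)\ge(T-1)\delta/4$ and $\bE\Delta(\hat\phi)\ge\delta/4$. \qed

\section{Forgetting and Perturbation Lemmata}\label{app:prop}
From now on $n$, $\eps$ and $W$ are as in Section~\ref{sec:algo}. Since
$g>T^{-1/2}$, we have $n\le\log_2T$ for large $T$. Also $2^n\ge(\log T)^{c_1}$, so
we may assume that $n$ exceeds any given constant. Fix $\phi\in\Psi$.

The first lemma says that the chain, conditioned to avoid a rare set, still
forgets its initial state.

\begin{lem}[Forgetting]\label{lem:forget}
Let $S'\subseteq\cS$ satisfy $W\mu_\phi(S')\le1/12$. Let
$G=\{s_t\notin S'\text{ for all }t<W\}$ and $J_G=\bE_\phi[y\mid G]$. If $\phi$ is
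played from any initial law, then $|\bE[(y-J_G)\one_G]|\le\eps$.
\end{lem}
\begin{proof}
Put $\zeta=1/12$, $\mu=\mu_\phi$ and $P=P_\phi^{t_0}$. Write $P=K+R$, where $K$
is the part of $P$ that comes from paths with $s_0,\dots,s_{t_0-1}\notin S'$.
Both $K$ and $R$ are nonnegative and have norm at most $1$. Since
$\mu R\one\le t_0\mu(S')\le\zeta$ and $\|P(s,\cdot)-\mu\|\le\zeta$, we get
$R^2\one\le PR\one\le2\zeta$.

View $y$ as a function of the state, and let $f_j=K^j(y-J_G)$. Then
$\|f_{j+1}\|\le\|f_j\|\le1$, and we must bound $\|f_{2n}\|$. By the definition of
$J_G$, we have $\mu K^{2n-j}f_j=0$ for $0\le j\le2n$. The measure
$\mu-\mu K^{2n-j}$ is nonnegative and has mass at most $W\mu(S')\le\zeta$. Hence
$|\mu f_j|\le\zeta\|f_j\|$, and so $\|Pf_j\|\le2\zeta\|f_j\|$. For $j\le2n-2$,
the identity
\[
f_{j+2}=Pf_{j+1}-RPf_j+R^2f_j
\]
now gives $\|f_{j+2}\|\le6\zeta\|f_j\|=\|f_j\|/2$. Thus $\|f_{2n}\|\le2^{-n}$.
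\end{proof}

For the rest of this appendix, fix a function $M\ge M_\phi$ with
$\int M\,d\nu\le\Lambda$, and a number $m$. Let $f$ be a path function with
values in $[0,1]$ that vanishes whenever $M(s_u)>m$ for some $u<W$.

Call a map $\tau:\cS\to\cA$ \emph{$\gm$-close} if $|\tau-\phi|\le\gm M$
everywhere. An \emph{experiment} $\mathbf e=(\psi;\tau_0,\dots,\tau_{W-1})$, with
$\psi\in\Phi$, draws $s_0\sim\mu_\psi$ and plays $\tau_u$ at time $u$. It is
$\gm$-close if all its entries are. We identify $\psi$ with the experiment
$(\psi;\psi,\dots,\psi)$.

\begin{lem}[Perturbation]\label{lem:pert}
Let $\mathbf e$ be $\gm$-close.
\begin{enumerate}
\item[(i)] The law of $(s_0,\dots,s_W)$ under $\mathbf e$ is within
$\cO(W\Lambda\gm)$ of $\bP_\phi$.
\item[(ii)] Fix $t<W$ and $\eta$-close maps $\sigma,\sigma'$. Let $D(\mathbf e)$
be the mean of $f$ when $\tau_t$ is replaced by $\sigma'$, minus its mean when
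$\tau_t$ is replaced by $\sigma$. Then
\[
|D(\phi)|\le\kappa L_p\,\rho(\sigma,\sigma'),\qquad
|D(\mathbf e)-D(\phi)|=\cO(W\Lambda\,m\,\gm\,\eta).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Replacing $\mu_\psi$ by $\mu_\phi$ changes the law by at most
$L_\mu\Lambda\gm$. Next replace $\tau_0,\tau_1,\dots$ by $\phi$, in this order.
When $\tau_u$ is replaced we have $s_u\sim\mu_\phi$, so the change is at most
$L_p\gm\int M\,d\mu_\phi\le\kappa L_p\Lambda\gm$.

(ii) Let $Q_{\mathbf e}$ be the law of $(s_0,\dots,s_t)$, and let $F_{\mathbf e}$
be the mean of $f$ when the path is continued from $(s_0,\dots,s_{t+1})$ using
$\tau_{t+1},\dots,\tau_{W-1}$. Then
\[
D(\mathbf e)=\int dQ_{\mathbf e}\int F_{\mathbf e}\,
\big[p(s_t,\sigma'(s_t),ds_{t+1})-p(s_t,\sigma(s_t),ds_{t+1})\big].
\]
The bracket has norm at most $L_p|\sigma'(s_t)-\sigma(s_t)|\le2L_p\eta M(s_t)$.
Under $Q_\phi$ we have $s_t\sim\mu_\phi$, which gives the first bound.

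The inner integral vanishes when $M(s_t)>m$, so its absolute value is at most
$2L_p\eta m$. By (i), replacing $Q_{\mathbf e}$ by $Q_\phi$ therefore changes $D$
by $\cO(W\Lambda\gm\,\eta m)$. Next, $\|F_{\mathbf e}-F_\phi\|\le WL_p\gm m$,
because only transitions out of states with $M\le m$ affect $f$. Under $Q_\phi$
the bracket has mean norm at most $2\kappa L_p\eta\Lambda$. So replacing
$F_{\mathbf e}$ by $F_\phi$ also changes $D$ by $\cO(W\Lambda m\gm\eta)$.
\end{proof}

Let $k\ge1$ and fix a base level $b\le n$. Write $D^f_{j,t}$ for the quantity $D$
with $\sigma=\sigma_j^\phi$ and $\sigma'=\sigma_{j+1}^\phi$. By \eqref{eq:round},
both maps are $2^{-j}$-close. For any $k$, write $V[f]$ for the mean of $f$ in
the experiment $(\pi_b\phi;\phi,\dots,\phi)$.

\begin{lem}[Expansion]\label{lem:expand}
For $k\ge1$,
\[
V[f]=\bE_{\pi_b\phi}f+\sum_{j=b}^{n-1}\sum_{t<W}D^f_{j,t}(\phi)
+\tO\big(\eps+\Lambda m\,4^{-b}\big).
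\]
\end{lem}
\begin{proof}
Start from the experiment $\pi_b\phi=(\pi_b\phi;\sigma^\phi_b,\dots,\sigma^\phi_b)$.
For $j=b,\dots,n-1$, replace $\sigma^\phi_j$ by $\sigma^\phi_{j+1}$ at one time
$t$ after another. Then replace $\sigma^\phi_n$ by $\phi$ in the same way. All
intermediate experiments are $2^{-b}$-close. By Lemma~\ref{lem:pert}(ii), each of
these $\tO(1)$ replacements changes the mean of $f$ by the corresponding
$D(\phi)$, up to $\tO(\Lambda m4^{-b})$. In the last round,
$|D(\phi)|\le\kappa L_p\Lambda_0\eps$ by \eqref{eq:round}.
\end{proof}

\section{Analysis of the Layered Routine}\label{app:layer}
In this appendix and the next, we treat the blocks as independent, with
$s_0\sim\mu_\psi$ in a block of $\psi$. Appendix~\ref{app:regret} removes this
idealization. A routine is \emph{accurate} if, with probability at least
$1-T^{-2}$, we have $|\hat J(\phi)-J(\phi)|=\tO(\eps)$ for all $\phi\in\Psi$. Its
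\emph{length} $\len$ is its number of blocks, and its \emph{price} is
\[
\price=\eps\,\len+|\Psi|+\bE[\text{sum of all displacements}].
\]
By \eqref{eq:net}, $|\Psi|=\cO(\eps^{-d})$.

We use Bernstein's inequality in the following form. Consider polynomially many
(in $T$) sums of independent terms. Suppose that each term is $\tO(\eps)$ in
absolute value and that each sum has variance $\tO(\eps^2)$. Then, with
probability at least $1-T^{-2}$, every sum is within $\tO(\eps)$ of its mean. In
particular, the direct routine is accurate, with $\len=\cO(\eps^{-d-2})$ and
$\price=\cO(\eps^{-d-1})$.

\begin{prop}\label{prop:acc}
The layered routine is accurate.
\end{prop}
\begin{proof}
Fix $\phi$ and a layer $i$. We apply Appendix~\ref{app:prop} with $M=M_\phi$,
$\Lambda=\Lambda_0=\tO(1)$ and $m=2^i$. Markov's inequality gives
\begin{equation}\label{eq:rare}
\bP_\phi(G_i^c)\le W\mu_\phi(M_\phi>2^i)\le W\kappa\Lambda_02^{-i}\le1/12 .
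\end{equation}

\emph{Step 1: one layer.} Let $f$ be one of
\[
y\one_{G_i\setminus G_{i-1}},\qquad \one_{G_i\setminus G_{i-1}},\qquad
2^{-i}\one_{G_i}.
\]
We claim that $\hat V[f]=V[f]+\tO(\eps)$. Each of these functions vanishes off
$G_i$ and has $\bE_\phi f=\tO(2^{-i})$. This follows from \eqref{eq:rare} if
$i>i_0$, and from $2^{i_0}=\tO(1)$ if $i=i_0$. By Lemma~\ref{lem:pert}(i),
\begin{equation}\label{eq:small}
\text{$f$ has mean $\tO(2^{-i})$ in every $2^{-i}$-close experiment.}
\end{equation}
Hence the average over the blocks (a) has variance $\tO(\eps^2)$, and its terms
are at most $2^{i-2n}\le\eps$. It equals $\bE_{\pi_b\phi}f+\tO(\eps)$.

If $k=0$, then $b=i+1$, and \eqref{eq:env} forces $\phi(s)=\pi_b\phi(s)$ whenever
$M_\phi(s)\le2^i$. So $V[f]=\bE_{\pi_b\phi}f$, and the claim follows.

Let $k\ge1$, and consider the batch $(j,t,v)$ of $\psi=\pi_l\phi$. If
$M_\phi(s)=v$, then $\phi(s)$ lies within $2^{-l}v$ of $\psi(s)$. Thus $\cL(s)$
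contains $\sigma^\phi_{j+1}(s)$ and $\sigma^\phi_j(s)$; for $j=b$, note that
$l=b$ and $\sigma_b^\phi=\psi$. Since $f$ vanishes when $M_\phi(s_t)>2^i$, the
means of \eqref{eq:X} add up over $v$ to $D^f_{j,t}(\pi_l\phi)$.

Put $K=2^{(j-l)k}$. Then $|X|=\cO(K)$. Moreover, $\bE X^2$ is $\cO(K)$ times the
sum of the means of $f$ in two $2^{-l}$-close experiments. As $l>i$,
\eqref{eq:small} gives $\bE X^2=\tO(K2^{-i})$. The batch has $K2^{2n-i}$ blocks,
so its average has error $\tO(\eps)$. Finally, $j+l=2b\ge n+i$, and
Lemma~\ref{lem:pert}(ii) gives
\[
|D^f_{j,t}(\pi_l\phi)-D^f_{j,t}(\phi)|=\tO(2^{i-j-l})=\tO(\eps).
\]
The claim now follows from Lemma~\ref{lem:expand}, since $m4^{-b}\le\eps$.

\emph{Step 2: joining the layers.} Let $A,B,Z$ be the values of $V$ that
$\hat A,\hat B,\hat Z$ estimate. Then $0\le A\le B\le Z$, and $B=\tO(2^{-i})$ by
\eqref{eq:small}. By \eqref{eq:rare} and \eqref{eq:sens},
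$Z\ge11/12-L_\mu2^{-b}\ge1/2$. By Step~1, $\hat A$ and $\hat B$ have error
$\tO(\eps)$, and $\hat Z$ has error $\tO(2^i\eps)$.

Apply Lemma~\ref{lem:forget} to $G_i$ and to $G_{i-1}$, both with the initial law
$\mu_{\pi_b\phi}$, and subtract. (For $i=i_0$ the second expectation is zero.)
This gives
\[
|A-J_iZ+J_{i-1}(Z-B)|\le2\eps .
\]
So the map $\Xi(x)=x+(A-xB)/Z$ satisfies $|J_i-\Xi(J_{i-1})|\le4\eps$. It is
$1$-Lipschitz, since $0\le B\le Z$. For $x\in[0,1]$ we have $|A-xB|\le B$. Hence
replacing $A,B,Z$ by their estimates changes $\Xi(x)$ by
$\tO(\eps+B2^i\eps)=\tO(\eps)$. It follows that
\[
|\hat J_i-J_i|\le|\hat J_{i-1}-J_{i-1}|+\tO(\eps),
\]
and so $\hat J_I=J_I+\tO(\eps)$.

\emph{Step 3: the remainder.} The $1$-Lipschitz map
$x\mapsto x+\bE_\phi[(y-x)\one_{G_I^c}]$ sends $J_I$ to $J(\phi)$. By
\eqref{eq:rare}, the blocks (c) estimate the means of $y\one_{G_I^c}$ and
$\one_{G_I^c}$ to within $\tO(\eps)$.
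\end{proof}

\begin{prop}\label{prop:cost}
(i) With $I=n-1$, the layered routine has $\len=\tO(\eps^{-\max\{d+1,k+2\}})$.
If $k=0$, it also has $\price=\tO(\eps^{-\max\{d,1\}})$.

(ii) If $d-1>k\ge1$ and $I=\lfloor(1-\theta_2)n\rfloor$, then
$\price=\tO(\eps^{-d-\theta_2})$.
\end{prop}
\begin{proof}
Both choices of $I$ are admissible, since $i_0=\cO(\log n)$ and $0<\theta_2<1$.

(i) There are $\cO(\eps^{-d-1})$ blocks (c). If $k=0$, layer $i$ uses
$\cO(2^{i(d-1)+2n})$ blocks and no probes, which gives both bounds.

Let $k\ge1$. Since $j-l=2(b-l)\le n+i+1-2l$, the number of blocks (b) with given
$(i,l)$ is $\tO(2^{E(i,l)})$, where
\[
E(i,l)=dl+k(n+i-2l)+2n-i .
\]
The blocks (a) obey the same bound with $l=b$. Each pair $(i,l)$ that occurs lies
within distance $1$ of the triangle $0\le i\le l\le(n+i)/2$. At its vertices,
\[
E(0,0)=(k+2)n,\qquad E(0,n/2)=(d/2+2)n,\qquad E(n,n)=(d+1)n .
\]
The number $d/2+2$ is the average of $d+1$ and $3$, and $3\le k+2$. Since $E$ is
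affine, the bound on $\len$ follows.

(ii) The blocks (c) have price
$\cO(\eps^{-d}2^{n-I})=\cO(\eps^{-d-\theta_2})$. A probe has displacement at most
$2^{1-l}v\le2^{1+i-l}$, and $\eps\le2^{i-l}$. So the blocks with given $(i,l)$
have price $\tO(2^{E'(i,l)})$, where $E'=E+i-l$. For fixed $i$, it suffices to
check the two endpoints in $l$:
\[
E'(i,i)=(d-1-k)\,i+(k+2)n,\qquad
E'\big(i,\tfrac{n+i}2\big)=\tfrac{d-1}2(n+i)+2n .
\]
Both increase with $i$. At $i=(1-\theta_2)n$ they equal
$(d+1-\theta_2(d-1-k))n$ and $(d+1-\theta_2(d-1)/2)n$. These are at most
$(d+\theta_2)n$, because $\theta_2(d-k)\ge1$ and $\theta_2(d+1)\ge2$.
\end{proof}

\section{The Grouped Routine}\label{app:group}
When $d$ is only slightly larger than $k$, uniform probes are too expensive. The
routine below lets each policy probe only next to its own action, and pools the
results within small groups.

\begin{prop}\label{prop:group}
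If $d>k\ge1$, there is an accurate routine with
$\price=\tO(\eps^{-d-1+\theta_1})$.
\end{prop}
\begin{proof}
Let $z=\lfloor n/(4d+2-k)\rfloor$, $x=2^z$ and $b=n-z$. Then $2^{-b}=x\eps$ and
\begin{equation}\label{eq:x}
x^d\le1/\eps,\qquad \eps\,x^{3d+2}\le\eps^{\theta_1},\qquad
x^{k-d}=\cO(\eps^{\theta_1}).
\end{equation}
Split each fibre of $\pi_b$ into as few groups of size at most $\lceil x^d\rceil$
as possible. There are at most $|\Psi_b|+|\Psi|x^{-d}=\cO(2^{bd})$ groups. For a
group $\Gamma$, put
\[
M=\sum_{\psi\in\Gamma}M_\psi,\qquad \Lambda=|\Gamma|\Lambda_0,\qquad
m=\eps^{-1}x^{-2d-2},\qquad G=\{M(s_t)\le m\text{ for all }t<W\}.
\]
Fix $\phi\in\Gamma$. By \eqref{eq:env}, every $\psi\in\Gamma$ is $2^{-b}$-close to
$\phi$ with respect to $M$. Moreover,
\begin{equation}\label{eq:grp}
|\Gamma|\,\Lambda m4^{-b}=\tO(\eps),\qquad
\bP_\phi(G^c)\le W\mu_\phi(M>m)\le W\kappa\Lambda/m=\cO(n^2\eps^{\theta_1}).
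\end{equation}
The last quantity is at most $1/12$, as $n$ is large.

\emph{Step 1: a design.} Fix $j\in[b,n)$. Call
$\ell_\psi(s)=(\sigma_j^\psi(s),\sigma_{j+1}^\psi(s))$ the \emph{label} of
$\psi\in\Gamma$ at $s$. It is determined by $M_\psi(s)$ and by the cube of side
$2^{-j-1}M_\psi(s)$ that contains $\psi(s)$. This cube meets the ball of radius
$2^{-b}M_\psi(s)$ around $\pi_b\psi(s)$, and $\pi_b\psi$ is common to the group.
So at most $K_j=\tO(2^{(j-b)k})$ labels occur at any state.

For a distribution $q$ on $\Gamma$, put
$q_\phi(s)=q\{\psi:\ell_\psi(s)=\ell_\phi(s)\}$. We claim that some
$q\ge1/(2|\Gamma|)$ satisfies
\begin{equation}\label{eq:design}
\int\frac{d\nu}{q_\phi}\le2K_j\qquad\text{for all }\phi\in\Gamma .
\end{equation}
Write $q=(u+\mathrm{uniform})/2$, and choose the distribution $u$ to maximize
\[
F(u)=\int\sum_{\ell}\log q\{\psi:\ell_\psi(s)=\ell\}\;\nu(ds),
\]
where the sum is over the labels that occur at $s$. We have
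$\partial_\phi F=\frac12\int d\nu/q_\phi$. First-order optimality and $u\le2q$
give
\[
\partial_\phi F\le\sum_\psi u(\psi)\,\partial_\psi F
\le\int\sum_\psi\frac{q(\psi)}{q_\psi}\,d\nu\le K_j ,
\]
which is \eqref{eq:design}.

\emph{Step 2: estimating $V[f]$ for $f=y\one_G$ and $f=\one_G$.} For every $j$,
$t<W$ and $\psi\in\Gamma$, play two batches of
$\lceil q(\psi)K_j\eps^{-2}\rceil$ probe blocks of $\psi$. The first uses
$a_t=\sigma^\psi_{j+1}(s_t)$, and the second uses $a_t=\sigma^\psi_j(s_t)$. For
the target $\phi$, define
\[
f_\psi=f\cdot\frac{q(\psi)\,\one\{\ell_\psi(s_t)=\ell_\phi(s_t)\}}{q_\phi(s_t)}
\in[0,1],\qquad\text{so that}\quad\sum_{\psi\in\Gamma}f_\psi=f .
\]
Take the difference between the two batch averages of $f_\psi$, and sum over
$\psi$. The labels agree wherever $f_\psi\ne0$, so this statistic has mean
$\sum_\psi D^{f_\psi}_{j,t}(\psi)$. By Lemma~\ref{lem:pert}(ii) and
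\eqref{eq:grp}, the mean is within $\tO(\eps)$ of
$\sum_\psi D^{f_\psi}_{j,t}(\phi)=D^f_{j,t}(\phi)$.

Each block contributes at most $2|\Gamma|\eps^2=\cO(\eps)$ to the statistic.
Since $s_t\sim\mu_\psi\le\kappa\nu$, its variance is at most
\[
\sum_\psi\frac{2\kappa\eps^2}{q(\psi)K_j}\int
\frac{q(\psi)^2\,\one\{\ell_\psi=\ell_\phi\}}{q_\phi^2}\,d\nu
=\frac{2\kappa\eps^2}{K_j}\int\frac{d\nu}{q_\phi}\le4\kappa\eps^2 .
\]
Also play $\eps^{-2}$ plain blocks of each member of $\Psi_b$, to estimate
$\bE_{\pi_b\phi}f$. By Lemma~\ref{lem:expand}, the sum of all these estimates is
$V[f]+\tO(\eps)$.

\emph{Step 3: estimating $J(\phi)$.} We have
$V[\one_G]\ge11/12-L_\mu2^{-b}\ge1/2$. By Lemma~\ref{lem:forget},
$V[y\one_G]/V[\one_G]$ is within $2\eps$ of $J_G$. So the ratio of the two
estimates, clipped as before, is $J_G+\tO(\eps)$. Finish as in Step~3 of
Proposition~\ref{prop:acc}. By \eqref{eq:grp}, $\lceil\eps^{\theta_1-2}\rceil$
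plain blocks of each $\phi\in\Psi$ suffice.

\emph{Step 4: the price.} The blocks of Step~3 have price
$\cO(\eps^{-d-1+\theta_1})$. The plain blocks of Step~2 have price
$\cO(\eps^{-d-1}x^{-d})$. For each $j$, a group uses $\tO(K_j\eps^{-2})$ probe
blocks. By \eqref{eq:round}, each has mean displacement at most
$\kappa\Lambda_02^{-j}$, and $\eps\le2^{-j}$. Since $k\ge1$, we have
$2^{(j-b)k-j}\le x^k\eps$. So the probes have total price
\[
\tO\big(2^{bd}\eps^{-2}x^k\eps\big)=\tO\big(\eps^{-d-1}x^{k-d}\big).
\]
Now use \eqref{eq:x}.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:regret}
\begin{lem}\label{lem:elim}
Suppose that the routine is accurate and $c_1$ is large enough. With probability
at least $1-1/T$, at all times $U$ contains a maximizer $\phi^\star$ of $J$ and
$U\subseteq\Phi_{\le g}$, and \eqref{eq:net} holds in every phase.
\end{lem}
\begin{proof}
The two properties of $U$ hold initially. Suppose that they hold at the start of
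a phase. A set of diameter at most $g/(2c_z)$ contains at most one member of
$\Psi$. So \eqref{eq:zoom} with $\gm=g/2$ gives the first part of \eqref{eq:net}.
The second part follows from \eqref{eq:zoom} if $\gm\ge g/2$, and from the first
part otherwise.

A completed phase has at most $T$ blocks. Given the past, the recorded part of
each block starts from a law within $T^{-3}$ of $\mu_\psi$. So the data are within
total variation $T^{-2}$ of the idealized data of Appendix~\ref{app:layer}.
Because $n\le\log_2T$, the power of $\log T$ in the accuracy guarantee does not
depend on $c_1$. Hence, for large $c_1$, all errors on $\Psi$ are at most $g/32$
with probability at least $1-2T^{-2}$.

Every $\phi\in U$ is within $g/(2c_z)$ of $\Psi$, and $c_z\ge2L_J$. So on this
event $|\hat J-J|\le9g/32$ on $U$, while $\max_U\hat J\le J^\star+g/32$. Thus
$\phi^\star$ survives, and every survivor satisfies
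\[
J(\phi)\ge\hat J(\phi^\star)-\tfrac5{16}g-\tfrac9{32}g\ge J^\star-\tfrac78g .
\]
A union bound over the $\cO(\log T)$ phases completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:simple}}
Take $\deff=\ds$. Use the direct routine if $d\le k$, and the layered routine with
$I=n-1$ otherwise. By Proposition~\ref{prop:cost}(i) and the length of the direct
routine, the phases up to and including the one with parameter $g$ take
$\tO(g^{-\ds})$ steps. So at time $T$ either the loop has ended or
$T=\tO(g^{-\ds})$. On the event of Lemma~\ref{lem:elim}, both cases give
$\Delta(\hat\phi)\le g=\tO(T^{-1/\ds})$. The complement contributes at most
$1/T$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}
In (i), use the direct routine if $d\le k$, and the layered routine with $I=n-1$
if $k=0$. In (ii), use the grouped routine. In (iii), use the layered routine
with $I=\lfloor(1-\theta_2)n\rfloor$. By Appendices~\ref{app:layer}
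and~\ref{app:group}, in each case the routine is accurate and
$\price=\tO(\eps^{1-\deff})$.

Like Kar and Singh, we control switching costs through the Poisson equation. For
$\psi\in\Phi$, let $r_\psi(s)=r(s,\psi(s))$ and
$h_\psi=\sum_{t\ge0}(P_\psi^tr_\psi-J(\psi))$. Then $\|h_\psi\|\le C/(1-\alpha)$
and $J(\psi)+h_\psi=r_\psi+P_\psi h_\psi$. By Assumption~\ref{as:lip}, for every
action $a$,
\[
J(\psi)-r(s,a)\le\int h_\psi(s')\,p(s,a,ds')-h_\psi(s)+\cO(|a-\psi(s)|).
\]
Let $\psi_t$ be the policy whose block is in progress at time $t$, or the final
policy once the loop has ended. It is determined before $a_t$ is chosen. After
taking expectations, the terms $h_{\psi_t}(s_{t+1})-h_{\psi_t}(s_t)$ telescope
along each run of a fixed policy. Therefore
\[
\bE\cR(T)\le\bE\sum_{t<T}\Delta(\psi_t)+\cO\big(\bE[\text{number of runs}]\big)
+\cO\Big(\bE\sum_{t<T}|a_t-\psi_t(s_t)|\Big).
\]

Consider a phase that starts with $U\subseteq\Phi_{\le g}$. It contributes at most
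$g(H+W)\len=\tO(\eps\len)$ to the first sum, and it has at most $|\Psi|$ runs.
The mean displacement of each block that it plays exceeds the idealized value by
at most $T^{-3}$. So the phase contributes $\tO(\price)=\tO(g^{1-\deff})$.

The values of $g$ decrease geometrically and exceed $T^{-1/\deff}$, so these
contributions add up to $\tO(T^{1-1/\deff})$. On the event of
Lemma~\ref{lem:elim}, the final policy adds at most $T^{1-1/\deff}+\cO(1)$. The
complement of that event adds $\cO(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:param}}
A Lipschitz image of a bounded subset of $\bR^{d_W}$ satisfies \eqref{eq:zoom}
with $d=d_W$. So Theorem~\ref{thm:regret}(i) gives the upper bound.

For the lower bound, take the lock with any $d<d_W$, and put
$\lambda=\beta^{d_W}<1/2$. Assign to $\phi_v$ the point of $[0,2]^{d_W}$ with
coordinates $\sum_{i\ge0}v_{id_W+c}\,\lambda^i$ for $0\le c<d_W$, where $v_j=0$
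for $j\ge n$. Suppose that $v$ and $v'$ first differ at index $j$, and let
$i=\lfloor j/d_W\rfloor$. The maximum-norm distance between their points lies
between $\frac{1-2\lambda}{1-\lambda}\lambda^i$ and $2\lambda^i$, and
$\beta^j\le\lambda^i\le\beta^j/\lambda$. By \eqref{eq:ultra}, this
parameterization is bi-Lipschitz, with constants independent of $T$. The lock
forces regret $\Omega(T^{d/(d+1)})$, and $d$ can be arbitrarily close to $d_W$.
\qed

\end{document}
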